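# Counting factors at every sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A factor model writes the covariance matrix of $n$ variables as a matrix of rank $r$ plus a diagonal noise covariance. With only $N$ observations, one looks for the smallest $r$ within a Kullback–Leibler tolerance of the sample covariance. The tolerance is hard to choose, because the law of the minimized divergence depends on the unknown model.

This paper bounds that law for Gaussian data, for all $n$, $r$ and $N\ge n$, with no condition on the loadings or the noise variances. We prove that the $n-r$ noise eigenvalues, divided by their sum, are stochastically majorized by those of white noise in dimension $n-r$ observed $N-r$ times. If the noise variances are known up to a common scale, this gives the exact size of Bartlett's test at every sample size. If they are free, it gives an explicit valid tolerance, and it places the optimal likelihood ratio threshold between the white noise quantiles for $r$ and for $r-1$ factors.

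## I. Introduction

Factor models originate with Spearman [21] and are now routine in psychometrics, econometrics, signal processing and system identification. In each of these fields, the first question is how many factors the data require.

If the covariance matrix $\Sigma$ were known, the answer would be the least rank of $R$ in a decomposition $\Sigma=R+D$, with $R,D$ positive semidefinite and $D$ diagonal. Sampling error destroys this structure. Ciccone, Ferrante and Zorzi [5] therefore proposed to search for a low rank model in a Kullback–Leibler ball around the sample covariance $\hat\Sigma$, and they studied a trace relaxation of that problem. They observed that the tolerance $\delta$ defining the ball should reflect the amount of data, but did not determine it. A tolerance that is too small creates factors, and one that is too large hides them.

Two kinds of calibration are available. The classical one compares the likelihood ratio with a chi-square law [2], [3]. It is asymptotic, and it can fail at singular models [7] and in high dimension [11]. Calibrations of the second kind hold for finite data, but they give up a substantial margin. They either require the ball to contain $\Sigma$ itself [6], [9], or they split the sample [23], [25].

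A finite sample theory is missing even for noise of equal variances. There, the standard procedure tests the equality of the $n-r$ smallest eigenvalues [1], [3], [14], and the same statistic underlies the detection of signals in [26]. James [13] approximated the conditional law of these eigenvalues for large samples. Interlacing gives exact bounds for statistics that increase with each eigenvalue [20], and a recent comparison theorem [22] concerns the same coordinatewise order. A statistic that measures the *spread* of the eigenvalues is not of this type. To our knowledge, the exact size of this test has not been determined before.

Our main result, Theorem 5.1, identifies the worst case exactly. For every measure of relative spread that respects majorization, the noise eigenvalues of an $r$-factor model are stochastically less spread than those of white noise with $r$ variables and $r$ observations removed. The bound is approached by strong factors. This settles the case of equal variances.

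For arbitrary diagonal noise, Theorem 5.2 bounds the worst-case law of the minimized divergence from both sides, again for every $N$. Consider the example that motivates [5], with $n=50$ and $r=4$, and measure each tolerance by its large-sample degrees of freedom. A ball containing $\Sigma$ uses $1275$. Our tolerance uses $1080$, and no valid tolerance can use fewer than $1035$. The classical test uses $1031$.

The proof has two steps. As in [13], we condition on the $r$ largest eigenvalues, and we show that the factors then multiply the white noise density by a Schur-concave function. We next prove that Schur-convex functions of a normalized Wishart spectrum are positively correlated. The idea of deriving positive correlation from a monotone Markov generator is due to Harris [10] and to Herbst and Pitt [12]. Our minimum principle is modelled on the one for Dunkl Laplacians [19], and similar exchange terms occur in the eigenvector moment flow [4].

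Section II formulates the problem and reduces it to eigenvalues. Sections III and IV carry out the two steps. Section V derives the bounds on the tolerance, and Section VI concludes.

*Notation:* We write $M\succ0$ and $M\succeq0$ for positive definite and semidefinite matrices. The matrix $\operatorname{Corr}(M)$ is $M\succ0$ rescaled to have unit diagonal. The Wishart law $\mathcal W_p(\nu)$ is the law of $G^\top G$, where $G$ is $\nu\times p$ with independent standard normal entries. We write $X\le_{st}Y$ if $\mathbb P(X>t)\le\mathbb P(Y>t)$ for all $t$.

Let $\ell(y)=y_1+\dots+y_p$ and $\mathcal S=\{y\in[0,\infty)^p:\ell(y)=1\}$. A vector $y$ is *majorized* by $y'$ if it is a convex combination of permutations of $y'$. A function $f$ is *Schur-convex* if this implies $f(y)\le f(y')$, and *Schur-concave* if $-f$ is Schur-convex. For a smooth symmetric $f$ on a symmetric convex domain, Schur-convexity is equivalent to $(y_j-y_k)(\partial_j-\partial_k)f\ge0$ for all $j,k$ (Schur's criterion [15]). Throughout,
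$$N\ge n,\qquad p:=n-r\ge2,\qquad \nu:=N-r .$$

## II. Problem Formulation

The covariance matrices with at most $r$ factors form the set
$$\mathcal F_r=\{\Sigma=R+D\succ0:\ R,D\succeq0,\ \operatorname{rank}R\le r,\ D\text{ diagonal}\}.$$
We observe independent vectors $\mathrm x_1,\dots,\mathrm x_N$ with law $\mathcal N(0,\Sigma)$ and set $\hat\Sigma=N^{-1}\sum_k\mathrm x_k\mathrm x_k^\top$.

Both directions of the Kullback–Leibler divergence are of interest. Put
$$\varphi_+(x)=x-1-\log x,\qquad \varphi_-(x)=\varphi_+(1/x),$$
and let $\mathcal D_\pm(\hat\Sigma,\Sigma')$ be the sum of $\varphi_\pm$ over the eigenvalues of $\Sigma'^{-1}\hat\Sigma$. Then $\mathcal D_+=2\mathcal D_{KL}(\hat\Sigma\|\Sigma')$ and $\mathcal D_-=2\mathcal D_{KL}(\Sigma'\|\hat\Sigma)$. Define
$$d_r^\pm:=\min_{\Sigma'\in\mathcal F_r}\mathcal D_\pm(\hat\Sigma,\Sigma').\tag{1}$$
The minimum exists because the sublevel sets are compact and $\mathcal F_r$ is closed in the positive definite cone.

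The ball of [5] contains a model with at most $r$ factors exactly when $d_r^-\le\delta$. The quantity $Nd_r^+$ is the likelihood ratio statistic for the hypothesis of $r$ factors.

### A. Valid tolerances

Fix $\alpha\in(0,1)$. We call $\delta$ *valid* for $d_r^\pm$ if
$$\sup_{\Sigma\in\mathcal F_r}\mathbb P_\Sigma(d_r^\pm>\delta)\le\alpha.\tag{2}$$
The supremum includes weak factors, unidentifiable models and vanishing noise variances.

We shall bound (1) by a Schur-convex function of eigenvalues. The function $\bar\varphi_+:=\varphi_+$ is convex. The function $\varphi_-$ is convex on $(0,2]$ and concave beyond. Let $\bar\varphi_-\ge\varphi_-$ be the convex function that equals $\varphi_-$ on $(0,2]$ and continues along the tangent at $2$. Set
$$U^\pm(y):=\min_{s>0}\sum_{j=1}^p\bar\varphi_\pm(y_j/s).\tag{3}$$

The minimum is attained between $\min_jy_j$ and $\max_jy_j$. Each sum in (3) is Schur-convex, and hence so is $U^\pm$. Moreover, $U^\pm$ is scale invariant and tends to $\infty$ at the boundary of $\mathcal S$. It is therefore a continuous map $\mathcal S\to[0,\infty]$. Explicitly,
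$$U^+(y)=p\log\frac{\ell(y)}p-\sum_j\log y_j$$
is Mauchly's sphericity statistic [16]. Also, $U^-(y)=U^+(1/y_1,\dots,1/y_p)$ whenever no $y_j$ exceeds twice the harmonic mean of $y$.

Suppose that $\Sigma=R+D\in\mathcal F_r$ with $D\succ0$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $ND^{-1/2}\hat\Sigma D^{-1/2}$. The *noise spectrum* is
$$\hat y:=\frac{(\lambda_{r+1},\dots,\lambda_n)}{\lambda_{r+1}+\dots+\lambda_n}\in\mathcal S.\tag{4}$$
It is observable if $D$ is known up to scale. Otherwise it is only a tool for the analysis.

**Proposition 2.1.** *We have $d_r^\pm\le U^\pm(\hat y)$.*

*Proof.* Let $s\le\lambda_{r+1}$ attain the minimum in (3) for $(\lambda_{r+1},\dots,\lambda_n)$, and let $v_1,\dots,v_r$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_r$. The matrix
$$\Sigma'=\frac1ND^{1/2}\Big(sI+\sum_{i\le r}(\lambda_i-s)v_iv_i^\top\Big)D^{1/2}$$
belongs to $\mathcal F_r$. The eigenvalues of $\Sigma'^{-1}\hat\Sigma$ are $1$, repeated $r$ times, and $\lambda_j/s$ for $j>r$. The claim follows from $\varphi_\pm\le\bar\varphi_\pm$. ∎

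## III. Conditional law of the noise spectrum

Let $r\ge1$ and rescale the variables so that $D=I$. Then $I-\Sigma^{-1}=2BB^\top$ for some $B\in\mathbb R^{n\times r}$. Put $a=(N-n+1)/2>0$. By [17, Thm. 3.2.18], the ordered eigenvalues have density proportional to
$$H(\lambda)\prod_{k<l}(\lambda_k-\lambda_l)\prod_k\lambda_k^{a-1}e^{-\lambda_k/2},\qquad H(\lambda):=\mathbb E\exp\sum_{k=1}^n\lambda_k\|b_k\|^2 .\tag{5}$$
Here $b_1^\top,\dots,b_n^\top$ are the rows of $OB$, and $O$ is a Haar orthogonal matrix. The function $H$ is smooth, positive and symmetric.

Let $\mu$ be the probability measure on $\mathcal S$ with density proportional to
$$\prod_{j<k}|y_j-y_k|\prod_jy_j^{a-1}.\tag{6}$$
Since $a=(\nu-p+1)/2$, this is the law of the vector $w$ of eigenvalues of $W/\operatorname{tr}W$, in random order, where $W\sim\mathcal W_p(\nu)$.

Condition on $\lambda_1,\dots,\lambda_r$ and on $\tau=\sum_{j>r}\lambda_j$. By (5), the noise spectrum, in random order, has a density with respect to $\mu$ that is proportional to $\Psi(\tau y)$, where
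$$\Psi(\lambda_{r+1},\dots,\lambda_n):=H(\lambda)\prod_{i\le r<j}\max(\lambda_i-\lambda_j,0).\tag{7}$$

The two terms of (7) compete. The product favours equal noise eigenvalues, while $H$ favours unequal ones. The following moment bound will show that the product always prevails.

**Lemma 3.1.** *Let $C,G\succ0$. Suppose that $b\in\mathbb R^r$ has density proportional to*
$$\exp(-\tfrac12b^\top C^{-1}b)\,(1-b^\top Gb)^{-1/2}$$
*on $\{b^\top Gb<1\}$. Then $\mathbb E\,bb^\top\preceq\frac43C$.*

*Proof.* After a linear change of variables, $C=I$ and $G$ is diagonal. Then $\mathbb E\,bb^\top$ is diagonal by symmetry. Given the other coordinates, each coordinate $x$ has density proportional to $e^{-x^2/2}(4\kappa-x^2)^{-1/2}$ on $\{x^2<4\kappa\}$, for some $\kappa>0$.

Substitute $x=2\sqrt\kappa\sin(\vartheta/2)$. The angle $\vartheta\in(-\pi,\pi)$ has density proportional to $e^{\kappa\cos\vartheta}$. The conditional second moment of $x$ is thus
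$$m(\kappa)=2\kappa\big(1-I_1(\kappa)/I_0(\kappa)\big),$$
where the $I_k$ are modified Bessel functions.

Their power series give $I_2\le\kappa I_1/4$, so that
$$I_0=\frac2\kappa I_1+I_2\le\Big(\frac2\kappa+\frac\kappa4\Big)I_1 .$$
For $\kappa\le\sqrt2$ this yields $I_1/I_0\ge2\kappa/5$, and hence $m\le2\kappa(1-2\kappa/5)\le5/4$.

The relations $I_0'=I_1$ and $I_1'=I_0-I_1/\kappa$ give
$$m'=2-2m+\frac{m^2}{2\kappa}.$$
At a first point $\kappa>\sqrt2$ where $m=4/3$, we would have $m'=-\frac23+\frac8{9\kappa}<0$, which is impossible. Hence $m<4/3$ everywhere. ∎

**Proposition 3.1.** *For fixed $\lambda_1,\dots,\lambda_r$, the function $\Psi$ is continuous and Schur-concave.*

*Proof.* Continuity is clear. The function $\Psi$ is positive on the symmetric convex set $\{\max_{j>r}\lambda_j<\lambda_r\}$ and zero elsewhere, so it suffices to check Schur's criterion on that set. By continuity in $B$, we may assume that $\Theta:=B^\top B\succ0$.

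Let $\mathbb E_\lambda$ denote expectation after the law of $O$ has been reweighted by $\exp(\sum_l\lambda_l\|b_l\|^2)/H(\lambda)$. Fix distinct $j,k>r$. An infinitesimal rotation of rows $j$ and $k$ has $\dot b_j=b_k$ and $\dot b_k=-b_j$. Apply it to $(b_j^\top b_k)\exp\sum_l\lambda_l\|b_l\|^2$, whose Haar mean is unchanged by rotations. We obtain
$$(\partial_j-\partial_k)\log H=\mathbb E_\lambda\big(\|b_j\|^2-\|b_k\|^2\big)=2(\lambda_j-\lambda_k)\,\mathbb E_\lambda(b_j^\top b_k)^2 .$$
Consequently,
$$(\partial_j-\partial_k)\log\Psi=(\lambda_j-\lambda_k)\big[\,2\,\mathbb E_\lambda(b_j^\top b_k)^2-\gamma_{jk}\big],\tag{8}$$
where
$$\gamma_{jk}:=\sum_{i\le r}\frac1{(\lambda_i-\lambda_j)(\lambda_i-\lambda_k)}>0 .$$
We must show that the bracket in (8) is nonpositive.

When $p+r\le n$, a $p\times r$ block $\Gamma$ of an $n\times n$ Haar orthogonal matrix has density proportional to $\det(I-\Gamma^\top\Gamma)^{(n-p-r-1)/2}$ on $\{I-\Gamma^\top\Gamma\succ0\}$; see [8, Ch. 7]. Here $n=p+r$. Before reweighting, the rows $b_{r+1},\dots,b_n$ therefore have density proportional to
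$$(\det M)^{-1/2}\ \text{ on }\{M\succ0\},\qquad M:=\Theta-\sum_{l>r}b_lb_l^\top .$$

The first $r$ rows of $OB$ form a square matrix with Gram matrix $M$. By rotation invariance this matrix equals $VM^{1/2}$, where $V$ is Haar orthogonal of size $r$ and independent of the remaining rows. Put $Z=V^\top\operatorname{diag}(\lambda_1,\dots,\lambda_r)V$. Then
$$\sum_{l=1}^n\lambda_l\|b_l\|^2=\operatorname{tr}(Z\Theta)-\sum_{l>r}b_l^\top(Z-\lambda_lI)b_l .$$

After reweighting, condition on $V$ and on all the rows $b_l$ with $l>r$ and $l\ne j$. The row $b_j$ then has the density of Lemma 3.1, with
$$C=C_j:=\tfrac12(Z-\lambda_jI)^{-1},\qquad G=\Big(\Theta-\sum_{l>r,\ l\ne j}b_lb_l^\top\Big)^{-1}.$$
The same holds for $b_k$, and $C_j,C_k$ depend only on $V$. Applying the lemma first to $b_j$ and then to $b_k$ gives
$$\mathbb E_\lambda(b_j^\top b_k)^2\le\tfrac43\,\mathbb E_\lambda\,b_k^\top C_jb_k\le\tfrac{16}9\,\mathbb E_\lambda\operatorname{tr}(C_jC_k)=\tfrac49\gamma_{jk}.$$
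The last equality holds because $Z$ has eigenvalues $\lambda_1,\dots,\lambda_r$. The bracket in (8) is thus at most $-\gamma_{jk}/9$. ∎

## IV. Positive correlation of Schur-convex functions

Majorization is only a partial order, so a Schur-concave weight need not lower the mean of a Schur-convex function. We now prove that it does so under $\mu$. We represent the covariance through a Poisson equation and show that its solution inherits Schur-convexity. Working with polynomials avoids all questions of regularity.

### A. A formula for the covariance

Let $\mathcal P_d$ be the space of symmetric homogeneous polynomials of degree $d\ge2$ in $p$ variables. Define
$$\mathcal A:=\sum_jy_j\partial_j^2+a\sum_j\partial_j+\sum_{j<k}\frac{y_j\partial_j-y_k\partial_k}{y_j-y_k}.$$
This operator maps symmetric polynomials to symmetric polynomials and lowers the degree by one. Put
$$\beta:=pa+\frac{p(p-1)}2,\qquad c_d:=d(d-1+\beta),\qquad \mathcal Lv:=c_dv-\ell\,\mathcal Av .$$
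Then $\mathcal L$ maps $\mathcal P_d$ into itself.

**Lemma 4.1.** *For $g,v\in\mathcal P_d$,*
$$\int g\,\mathcal Lv\,d\mu=\int\sum_{j<k}y_jy_k\,(\partial_jg-\partial_kg)(\partial_jv-\partial_kv)\,d\mu.\tag{9}$$
*Moreover, for each $f\in\mathcal P_d$ there is a $v\in\mathcal P_d$ such that*
$$\mathcal Lv=f-\Big(\int f\,d\mu\Big)\ell^d.\tag{10}$$

*Proof.* On the positive orthant, let $\omega$ be the function (6) multiplied by $e^{-\ell(y)}$. By Euler's identity,
$$\sum_j\partial_j(y_j\omega\,\partial_jv)=\omega\,(\mathcal Av-d\cdot v)$$
almost everywhere. The function $y_j\omega$ is locally absolutely continuous in $y_j$, vanishes at $y_j=0$, and decays exponentially. We may therefore multiply by $g$ and integrate by parts without boundary terms.

Under the normalized weight $\omega$, the sum $\ell(y)$ is Gamma distributed with shape $\beta$, and it is independent of $y/\ell(y)\sim\mu$. Integrating out $\ell(y)$ gives
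$$\int g\,\mathcal Av\,d\mu-d(\beta+2d-1)\int gv\,d\mu=-\int\sum_jy_j\,\partial_jg\,\partial_jv\,d\mu .$$
On $\mathcal S$, the integrand on the right of (9) equals $\sum_jy_j\,\partial_jg\,\partial_jv-d^2gv$. This proves (9).

Thus $\mathcal L$ is self-adjoint on the finite-dimensional space $\mathcal P_d\subset L^2(\mu)$. By (9), its kernel consists of the polynomials that are constant on $\mathcal S$, namely the multiples of $\ell^d$. The right side of (10) is orthogonal to this kernel, so it lies in the range. ∎

### B. Preservation of Schur-convexity

For a symmetric polynomial $v$, define the polynomial
$$\mathcal Qv:=\frac{\partial_1v-\partial_2v}{y_1-y_2}.$$
By Schur's criterion, $v$ is Schur-convex on $\mathcal S$ exactly when $\mathcal Qv\ge0$ there.

Let $\pi_{jk}$ exchange the variables $y_j$ and $y_k$. For any polynomial $q$ and $j<k$, set
$$\mathcal E_{jk}q:=\frac{y_j\partial_jq-y_k\partial_kq}{y_j-y_k}+y_k\,\frac{\pi_{jk}q-q}{(y_j-y_k)^2}.\tag{11}$$
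Taylor expansion along the segment from $y$ to $\pi_{jk}y$ shows that this is a polynomial, and that
$$\mathcal E_{jk}q=\partial_jq+\tfrac12y_k(\partial_j-\partial_k)^2q\qquad\text{when }y_j=y_k.\tag{12}$$
Finally, let
$$\mathcal B:=\sum_jy_j\partial_j^2+a\sum_j\partial_j+\partial_1+\partial_2+2\mathcal E_{12}+\sum_{j<k}\mathcal E_{jk}.$$

**Lemma 4.2.** *For every symmetric polynomial $v$, we have $\mathcal Q\mathcal Av=\mathcal B\mathcal Qv$.*

*Proof.* It suffices to work at points with distinct coordinates. Write $v_j=\partial_jv$, $h=y_1-y_2$ and $q=\mathcal Qv$. Differentiating the coefficients of $\mathcal A$ gives
$$\partial_j\mathcal Av=\mathcal Av_j+\partial_jv_j+\sum_{k\ne j}y_k\,\frac{v_k-v_j}{(y_k-y_j)^2}.$$
Subtract the cases $j=1$ and $j=2$, and use $v_1-v_2=hq$ together with the identities
$$\partial_1v_1-\partial_2v_2=h(\partial_1+\partial_2)q,$$
$$\mathcal A(hq)=h\,\mathcal Aq+2(y_1\partial_1-y_2\partial_2)q+q\,\mathcal Ah,$$
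$$\mathcal Ah=\frac{y_1+y_2}h-\sum_{k\ge3}y_k\Big(\frac1{y_k-y_1}-\frac1{y_k-y_2}\Big).$$
The terms $(y_1+y_2)q/h$ cancel. Since $\pi_{12}q=q$, the result is
$$\mathcal Q\mathcal Av=\mathcal Aq+(\partial_1+\partial_2)q+2\mathcal E_{12}q+\sum_{k\ge3}\frac{y_k\rho_k}h\Big(\frac1{(y_k-y_1)^2}-\frac1{(y_k-y_2)^2}\Big),$$
where
$$\rho_k:=v_k-v_1-q\,(y_k-y_1)=v_k-v_2-q\,(y_k-y_2).$$

The symmetry of $v$ gives
$$\rho_k=(y_k-y_1)(\pi_{2k}q-q)=(y_k-y_2)(\pi_{1k}q-q).$$
Also, $(y_k-y_2)^2-(y_k-y_1)^2=h\,[(y_k-y_1)+(y_k-y_2)]$. The $k$-th term of the last sum therefore equals
$$y_k\,\frac{\pi_{2k}q-q}{(y_k-y_2)^2}+y_k\,\frac{\pi_{1k}q-q}{(y_k-y_1)^2}.$$
These are the exchange terms of $\mathcal E_{2k}$ and $\mathcal E_{1k}$. All the other exchange terms in $\mathcal Bq$ vanish, because $q$ is symmetric in $y_1,y_2$ and in $y_3,\dots,y_p$. ∎

**Lemma 4.3.** *Let $q$ be a polynomial that is nonnegative on $[0,\infty)^p$ and vanishes at a point $y$ of this set. Then $\mathcal Bq(y)\ge0$.*

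*Proof.* At such a minimum, $\partial_jq\ge0$ and $y_j\partial_jq=0$ for all $j$. The Hessian is positive semidefinite on the coordinates with $y_j>0$, so that $y_j\partial_j^2q\ge0$.

If $y_j\ne y_k$, then (11) reduces to $y_k\,q(\pi_{jk}y)/(y_j-y_k)^2\ge0$. If $y_j=y_k$, both terms of (12) are nonnegative. Every term of $\mathcal Bq(y)$ is thus nonnegative. ∎

The three lemmas combine into the required inequality.

**Theorem 4.1.** *Let $a>0$, and let $f,g$ be continuous Schur-convex real functions on $\mathcal S$. Then*
$$\int fg\,d\mu\ \ge\ \int f\,d\mu\int g\,d\mu .$$

*Proof.* Suppose first that $f,g\in\mathcal P_d$. Let $v$ solve (10) and put $q=\mathcal Qv$, which is homogeneous of degree $d-2$. The operator $\mathcal Q$ commutes with multiplication by $\ell$ and annihilates $\ell^d$. Lemma 4.2 therefore gives
$$c_dq-\mathcal Bq=\mathcal Qf\ge0\qquad\text{on }\mathcal S.$$

Let $q$ attain its minimum $q_*$ over $\mathcal S$ at $y^*$. The polynomial $q-q_*\ell^{d-2}$ satisfies the hypotheses of Lemma 4.3 at $y^*$. A direct calculation gives $\mathcal B\ell^{d-2}=(d-2)(d+1+\beta)$ on $\mathcal S$. Hence
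$$0\le c_dq_*-\mathcal Bq(y^*)\le\big[c_d-(d-2)(d+1+\beta)\big]q_*=2(1+\beta)\,q_* .$$
Thus $q_*\ge0$, and $v$ is Schur-convex. By Schur's criterion for $v$ and $g$, every term on the right of (9) is nonnegative. By (10), the left side of (9) is the covariance of $f$ and $g$.

For a general $f$, consider the Bernstein polynomial $f_d(y)=\mathbb Ef(K/d)$, where $K$ is multinomial with $d$ trials and cell probabilities $y$. It belongs to $\mathcal P_d$ and converges uniformly to $f$ on $\mathcal S$. It is Schur-convex by Rinott's theorem [18], which states that the multinomial expectation of a Schur-convex function is Schur-convex in the cell probabilities. Approximating $g$ in the same way completes the proof. ∎

## V. Bounds on the tolerance

Recall that $w$ is the spectrum of $W/\operatorname{tr}W$, where $W\sim\mathcal W_p(\nu)$. Its law depends only on $n-r$ and $N-r$.

### A. Noise variances known up to scale

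**Theorem 5.1.** *Fix a diagonal $D\succ0$ and let $\hat y$ be the noise spectrum (4). For every continuous Schur-convex $U:\mathcal S\to[0,\infty]$, every $t$ and every $N\ge n$,*
$$\sup_{R\succeq0,\ \operatorname{rank}R\le r}\mathbb P_{R+D}\big(U(\hat y)>t\big)=\mathbb P\big(U(w)>t\big).$$

*Proof.* The case $r=0$ is immediate. Let $r\ge1$, and let $f$ be a continuous Schur-convex real function on $\mathcal S$. By Proposition 3.1, we can apply Theorem 4.1 with $g(y)=-\Psi(\tau y)$. This gives
$$\mathbb E\big[f(\hat y)\mid\lambda_1,\dots,\lambda_r,\tau\big]=\frac{\int f(y)\,\Psi(\tau y)\,d\mu}{\int\Psi(\tau y)\,d\mu}\le\int f\,d\mu .$$
Take expectations with $f=\chi\circ U$, where $\chi$ is bounded, continuous and nondecreasing. Letting $\chi$ increase to the indicator of $(t,\infty]$ proves the upper bound.

For the reverse inequality, take $D=I$ and $\Sigma=\operatorname{diag}(\theta I_r,I_p)$, using the same standard normal draws for every $\theta$. As $\theta\to\infty$, the matrix $(N\hat\Sigma)^{-1}$ tends to $\operatorname{diag}(0,W^{-1})$. Here $W$ is the Schur complement of the leading $r\times r$ block of $N\hat\Sigma$. It does not depend on $\theta$, and it has law $\mathcal W_p(\nu)$ by [17, Thm. 3.2.10]. Thus $\hat y$ tends to $w$ up to order, and Fatou's lemma applies. ∎

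For $U=U^+$, the statistic $NU^+(\hat y)$ is the likelihood ratio statistic for the equality of the $n-r$ smallest eigenvalues [1], [3]. Its exact least favourable law is therefore Mauchly's law in dimension $n-r$ with $N-r$ degrees of freedom. The theorem also gives exact critical values for the tests based on $\sum_j\hat y_j^2$, on $\max_j\hat y_j$ and on $\max_j\hat y_j/\min_j\hat y_j$.

### B. Arbitrary noise variances

Minimizing $\mathcal D_\pm(W,\cdot)$ over positive diagonal matrices gives
$$T^+_{p,\nu}:=-\log\det\operatorname{Corr}(W),\qquad T^-_{p,\nu}:=-\log\det\operatorname{Corr}(W^{-1}).$$
The second quantity is the expression for $\delta_{max}$ in [5, Prop. 2.1], evaluated on white noise. In [5] it marks the tolerance at which all factors disappear. Here it supplies the lower bound.

**Lemma 5.1.** *There are models $\Sigma_\theta\in\mathcal F_r$, with samples defined on one probability space, such that $\liminf_{\theta\to\infty}d_r^\pm\ge T^\pm_{p,\nu}$ almost surely.*

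*Proof.* The case $r=0$ is immediate. Otherwise, split the variables into blocks 1 and 2, of sizes $r$ and $p$, and write
$$M_{2|1}=M_{22}-M_{21}M_{11}^{-1}M_{12}.$$
Let $L\in\mathbb R^{p\times r}$ have ones in its first row and zeros elsewhere. With $\zeta_1,\zeta_2$ independent standard normal vectors, set
$$x_1=\sqrt\theta\,\zeta_1,\qquad x_2=Lx_1+\zeta_2 .$$
The covariance $\Sigma_\theta$ of $(x_1,x_2)$ lies in $\mathcal F_r$. Use the same $N$ draws of $(\zeta_1,\zeta_2)$ for every $\theta$. Then neither $W:=N\hat\Sigma_{2|1}\sim\mathcal W_p(\nu)$ nor the spectrum of $\Sigma_\theta^{-1}\hat\Sigma$ depends on $\theta$.

Let $\Sigma'=R'+D'$ attain (1). Since $d_r^\pm\le\mathcal D_\pm(\hat\Sigma,\Sigma_\theta)$, there is a random constant $c$, independent of $\theta$, such that
$$c^{-1}\Sigma_\theta\preceq\Sigma'\preceq c\,\Sigma_\theta.\tag{13}$$
Put $J=[-L\ \ I]$. Then $J\Sigma_\theta J^\top=I$ and $\Sigma_\theta^{-1}\succeq J^\top J$, and $J^\top J$ has unit diagonal. It follows that $D'_{kk}\le1/(\Sigma'^{-1})_{kk}\le c$ for all $k$. Hence $R'_{11}\succeq(\theta/c-c)I$.

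For large $\theta$, put $L'=R'_{21}(R'_{11})^{-1}$. Since $\operatorname{rank}R'\le r$, we have $[-L'\ \ I]\,R'=0$. Therefore
$$(L'-L)R'_{11}(L'-L)^\top=JR'J^\top\preceq cI,$$
and so $L'\to L$. Computing the Schur complement gives
$$\Sigma'_{2|1}=D'_{22}+L'D'_{11}L'^\top-L'D'_{11}(\Sigma'_{11})^{-1}D'_{11}L'^\top=D'_{22}+LD'_{11}L^\top+o(1).$$

By the choice of $L$, the matrix $LD'_{11}L^\top$ is diagonal. By (13), $c^{-1}I\preceq\Sigma'_{2|1}\preceq cI$. Every limit point of $\Sigma'_{2|1}$ is thus a positive diagonal matrix. The chain rule for the Kullback–Leibler divergence gives $d_r^\pm\ge\mathcal D_\pm(W/N,\Sigma'_{2|1})$, and the claim follows. ∎

We can now bound the worst case in (2) from both sides.

**Theorem 5.2.** *For all $0\le r\le n-2$, all $N\ge n$ and all $t$,*
$$\mathbb P\big(T^\pm_{n-r,N-r}>t\big)\ \le\ \sup_{\Sigma\in\mathcal F_r}\mathbb P_\Sigma\big(d_r^\pm>t\big)\ \le\ \mathbb P\big(U^\pm(w)>t\big).$$

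*Proof.* The lower bound follows from Lemma 5.1 and Fatou's lemma. If $D\succ0$, the upper bound follows from Proposition 2.1 and Theorem 5.1. If $D$ is singular, apply that case to $\Sigma+\varepsilon I$. As $\varepsilon\to0$, the law of the sample converges in total variation. ∎

Let $u_r^\pm$ and $t_r^\pm$ be the $(1-\alpha)$-quantiles of $U^\pm(w)$ and $T^\pm_{n-r,N-r}$. Then $u_r^\pm$ is a valid tolerance, and no tolerance below $t_r^\pm$ is valid. Both can be tabulated from white noise alone. Since $\mathcal F_{n-1}$ contains every positive definite matrix, we set $u^\pm_{n-1}=0$.

**Corollary 5.1.** *Let $\hat r=\min\{k:d_k^\pm\le u_k^\pm\}$. For every $N\ge n$ and every $\Sigma\in\mathcal F_r$, we have $\mathbb P_\Sigma(\hat r>r)\le\alpha$.*

*Proof.* The event $\hat r>r$ implies $d_r^\pm>u_r^\pm$. ∎

It remains to measure the gap between the two bounds. For fixed $n$ and $N\to\infty$, the central limit theorem shows that $NT^\pm_{p,\nu}$ and $NU^\pm(w)$ have chi-square limits. Their degrees of freedom are $p(p-1)/2$ and $p(p+1)/2-1$, which gives the figures quoted in the Introduction. For the likelihood ratio, the gap can be controlled at every sample size.

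**Proposition 5.1.** *For $1\le r\le n-2$ and $N\ge n$, the smallest valid tolerance $\delta_r^*$ for $d_r^+$ satisfies*
$$t_r^+\le\delta_r^*\le u_r^+\le t_{r-1}^+ .$$
*Moreover,*
$$\mathbb E\,T^+_{p,\nu}\le\sup_{\Sigma\in\mathcal F_r}\mathbb E_\Sigma\,d_r^+\le\Big(1+\frac2p\Big)\mathbb E\,T^+_{p,\nu}.$$

*Proof.* We have $U^+(w)=T^+_{p,\nu}+X$, where $X=U^+(W_{11},\dots,W_{pp})$ is independent of $\operatorname{Corr}(W)$. Let $\xi(g,h)$ denote minus the logarithm of a $\mathrm{Beta}(g,h)$ variable. In law, with independent summands,
$$T^+_{p,\nu}=\sum_{j=1}^{p-1}\xi\Big(\frac{\nu-j}2,\frac j2\Big),\qquad X=\sum_{j=1}^{p-1}\xi\Big(\frac\nu2,\frac jp\Big).$$
The first identity follows from Bartlett's decomposition [17, Thm. 3.2.14]. The second follows by applying Gauss's multiplication formula to the Dirichlet moments of $e^{-X}$.

The variable $\xi(g,h)$ is infinitely divisible, with no drift and with Lévy density
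$$\frac{e^{-gx}(1-e^{-hx})}{x(1-e^{-x})},\qquad x>0 .$$
The Lévy density of $T^+_{p+1,\nu+1}$ minus that of $T^+_{p,\nu}+X$ is therefore
$$\frac{e^{-\nu x/2}}{x(1-e^{-x})}\Big[p(1-e^{-x/2})-\sum_{j=1}^{p-1}(1-e^{-jx/p})\Big].$$
This is nonnegative, because $h\mapsto1-e^{-hx}$ is concave and the numbers $j/p$ have mean $1/2$. Hence $U^+(w)\le_{st}T^+_{p+1,\nu+1}$, so that $u_r^+\le t_{r-1}^+$. Theorem 5.2 gives the other two inequalities in the chain.

Finally, $\mathbb E\,\xi(g,h)=\psi(g+h)-\psi(g)$, where the digamma function $\psi$ is concave. Thus
$$\mathbb EX\le\frac{p-1}2\,\psi'(\nu/2),\qquad \mathbb E\,T^+_{p,\nu}\ge\frac{p(p-1)}4\,\psi'(\nu/2).$$
Together with Lemma 5.1, Fatou's lemma and Theorem 5.2, this proves the bounds on the mean. ∎

These guarantees concern the rank-constrained minimum (1), which is hard to compute in general [24]. They remain true for any lower bound on (1), and for any fit at least as good as the one in Proposition 2.1. They make no claim about the rank returned by the trace relaxation.

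## VI. Conclusion

We have shown that no choice of $r$ Gaussian factors spreads the noise eigenvalues more, in the sense of stochastic majorization, than deleting $r$ variables and $r$ observations from white noise. This determines the exact size of the classical eigenvalue tests. It also supplies a tolerance for the rank problem of [5] that is valid for every sample size $N\ge n$.

When the noise variances are free, we have not determined the worst-case law exactly. For the likelihood ratio, the remaining gap is at most the difference between the white noise thresholds for two consecutive numbers of factors. Whether the lower bound in Theorem 5.2 is an equality for every $N$ is left open.
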